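# THE EXACT RATIO OF CONVERGENCE OF THE SECANT–LIKE METHOD AT A SEMISMOOTH SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the parameter $\beta$ governs the local convergence of the secant–like method for generalized equations in Banach spaces. We assume that the function is semismooth, that the divided differences are of mean value type, and that the linearized inclusions satisfy a center form of Aubin's continuity. Let $\kappa$ be the product of the modulus in this condition and the jump of the derivative at the solution. We find the worst–case R–linear ratio for all $\kappa$ and $\beta$. When $\beta(1+\kappa)\ge1$, its square is $\kappa(1-\sqrt\beta)/(1+\sqrt\beta)$. Hence a jump of any size is admissible if $\beta$ is close enough to $1$. For one fixed piecewise linear equation the ratio has exact order $\sqrt{1-\beta}$. For semismooth gradients of strongly convex functions with condition number $K$, it suffices that $(1-\beta)\sqrt{K-1}<\sqrt3$, and the order $K^{-1/2}$ is optimal.

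**MSC 2020.** 65J15, 65K15, 49J53, 49M15.

**Key words.** Secant–like method, generalized equation, semismoothness, divided difference, Aubin continuity, ratio of convergence.

## 1. INTRODUCTION

We study what the parameter of the secant–like method achieves at a solution where the function is not differentiable. Let $X,Y$ be real Banach spaces, let $F:X\to Y$ be continuous, and let $G:X\rightrightarrows Y$ have closed graph. A solution $x^*$ of

$$0\in F(x)+G(x)\tag{1}$$

is approximated, from two starting points $x_0,x_1$ and with a fixed $\beta\in[0,1[$, by

$$y_k=\beta x_k+(1-\beta)x_{k-1},\qquad 0\in F(x_k)+[y_k,x_k;F](x_{k+1}-x_k)+G(x_{k+1}).\tag{2}$$

Here $[y,x;F]\in\mathcal L(X,Y)$ is a divided difference, so that $[y,x;F](y-x)=F(y)-F(x)$.

For nondifferentiable equations, this family was analyzed by Hernández and Rubio [10], and later in [7], [8]. Hilout [11] treated (1) with $\omega$–conditioned divided differences. Argyros and Hilout [2] used center conditions and stated the q–linear ratio $M\omega(2a(1-\beta),a)/(1-Md_0)$. If $F$ is not differentiable at $x^*$, then $\omega(0,0)>0$. Such a ratio therefore stays away from zero as $\beta\to1$, and it is less than one only for small jumps of the derivative.

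For semismooth equations, Potra, Qi and Sun [12] proved that the scalar secant method is superlinear, and they gave modified methods for composite systems. Amat and Busquier [1] let the parameter change at every step. Secant methods with piecewise linear subproblems are studied in [9], [15]. Quartz, Liu and De Sterck [14] found the sharp global threshold for Anderson acceleration with memory one, which is the secant method in the scalar case. To our knowledge, the dependence of the true ratio of (2) on a fixed $\beta$ has not been determined.

Our aim is to determine it for semismooth $F$, mean value divided differences and regular linearizations. Let $\kappa=M\omega_0$, where $M$ is the modulus of the linearizations at $x^*$ and $\omega_0$ is the jump of the derivative. We show that local convergence is guaranteed exactly when

$$\kappa<\kappa^*(\beta):=\begin{cases}\dfrac{2(1-\beta)}{1-2\beta},&0\le\beta\le\frac14,\\[2mm]\dfrac{1+\sqrt\beta}{1-\sqrt\beta},&\frac14\le\beta<1,\end{cases}\tag{3}$$

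and we give the worst–case R–linear ratio in closed form. For fixed $\kappa$, it is asymptotic to $\frac12\sqrt{\kappa(1-\beta)}$ as $\beta\to1$. Compared with [2], [11], we ask more structure of $F$ and of its divided differences, but no smallness of the jump.

Section 2 contains the assumptions and the notation. In Section 3 we prove the convergence theorem and its sharpness. We then treat variational inequalities with a convex potential, and close with two remarks.

## 2. PRELIMINARIES AND ASSUMPTIONS

We write $\tau=1-\beta$ and $t_+=\max\{t,0\}$. The closed ball with center $x$ and radius $r$ is $B_r(x)$. Let $V$ be a convex neighborhood of $x^*$. Suppose that $[y,x;F]$ is defined for all $x,y\in V$, including $x=y$, and let $\mathcal D:V\rightrightarrows\mathcal L(X,Y)$ be a generalized derivative.

We assume that there is $\omega_0>0$ such that, for every $\varepsilon>0$, the following two conditions hold on some ball $V_\varepsilon\subset V$ centered at $x^*$.

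**(A1)** For $z,z'\in V_\varepsilon$, $J\in\mathcal D(z)$ and $J'\in\mathcal D(z')$,
$$\|F(z)-F(x^*)-J(z-x^*)\|\le\varepsilon\|z-x^*\|,\qquad\|J-J'\|\le\omega_0+\varepsilon.$$

**(A2)** For $x,y\in V_\varepsilon$ and $z_t=x+t(y-x)$, there is a selection $J(t)\in\mathcal D(z_t)$, $t\in[0,1]$, such that $J(\cdot)h$ is strongly measurable for every $h\in X$ and
$$F(z_t)=F(x)+\int_0^tJ(s)(y-x)\,ds,\qquad\Big\|[y,x;F]-\int_0^1J(t)\,dt\Big\|\le\varepsilon.$$

Integrals of operators are taken pointwise. The first inequality in (A1) is semismoothness in the sense of Newton differentiability. The number $\omega_0$ plays the role of $\omega(0,0)$ in [2]. Our last assumption is the following.

**(A3)** There are $M,b>0$ such that, for $x,y\in V$ and $\|w\|\le b$, the inclusion
$$w\in F(x^*)+[y,x;F](p-x^*)+G(p)\tag{4}$$
has a solution $p$ with $\|p-x^*\|\le M\|w\|$.

This is a center form of Aubin's continuity. It holds for every $M>M_0$ if the solution maps of (4) are pseudo–Lipschitz around $(0,x^*)$ with modulus $M_0$, on common neighborhoods.

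Two finite–dimensional classes satisfy (A1) and (A2).

(a) Let $F$ be locally Lipschitz and semismooth at $x^*$ [13]. Take for $\mathcal D$ the Clarke Jacobian $\partial F$, and take $\omega_0\ge\operatorname{diam}\partial F(x^*)$. The selection in (A2) exists by the mean value theorem [5] and measurable selection [3]. We put $[y,x;F]=\int_0^1J(t)\,dt$. A positively homogeneous Lipschitz map satisfies (A1) at $x^*=0$, because Euler's identity $Jz=F(z)$ extends to all $J\in\partial F(z)$.

(b) Let $F=F_1+\sum_j(\varphi_j\circ\ell_j)\,b_j$. Here $F_1$ is $C^1$, the $\ell_j$ are linear forms, the $b_j$ are vectors, and the $\varphi_j$ are semismooth scalar functions. Put $\mathcal D(z)=F_1'(z)+\sum_j\partial\varphi_j(\ell_j(z))\,b_j\ell_j$ and
$$[y,x;F]=[y,x;F_1]+\sum_j[\ell_j(y),\ell_j(x);\varphi_j]\,b_j\ell_j.$$
We require that $[y,x;F_1]\to F_1'(x^*)$ as $x,y\to x^*$. If $\ell_j(x)=\ell_j(y)$, we use an element of $\partial\varphi_j(\ell_j(x))$. When the $\ell_j$ are coordinates, this includes the usual coordinatewise divided difference.

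Next we fix some notation. Put
$$E(x,y)=F(x)-F(x^*)-[y,x;F](x-x^*).$$
A step of (2) is the inclusion (4) with $(x,y)=(x_k,y_k)$, $w=-E(x_k,y_k)$ and $p=x_{k+1}$. Define
$$\phi(u)=\frac{u(\tau-\beta u)}{\tau(1+u)},\qquad u_*=\frac1{\sqrt\beta}-1\quad(u_*=\infty\text{ if }\beta=0).$$
For $\beta>0$ we have $u_*<\tau/\beta$ and $\phi(u_*)=(1-\sqrt\beta)/(1+\sqrt\beta)$.

**Definition 1.** For $\kappa>0$, the number $\rho=\rho(\kappa,\beta)$ is the positive solution of
$$\rho^2=\kappa\,\phi(\min\{\rho,u_*\}).\tag{5}$$

The function $t\mapsto t^2/\phi(\min\{t,u_*\})$ is continuous and strictly increasing from $0$ to $\infty$, so $\rho$ is well defined. This function equals $\kappa^*(\beta)$ at $t=1$, and it equals $\tau/\beta$ at $t=u_*$ if $\beta>0$. Hence $\rho<1$ if and only if (3) holds, and

$$\begin{aligned}&\rho=\Big(\kappa\,\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^{1/2}&&\text{if }\beta(1+\kappa)\ge1,\\&\rho^2+\Big(1+\frac{\beta\kappa}{1-\beta}\Big)\rho=\kappa&&\text{if }\beta(1+\kappa)\le1.\end{aligned}\tag{6}$$

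The function $\phi$ is the error produced by a single kink.

**Lemma 1.** *Let $\ell$ be a linear form with $\ell(x_{k-1})=P>0$ and $\ell(x_k)=-uP$, where $u>0$ and $\beta u<\tau$. For the function $\ell(\cdot)_+$, with $x^*=0$ and the divided difference of class (b), we have $E(x_k,y_k)=P\phi(u)$.*

*Proof.* We have $\ell(y_k)=P(\tau-\beta u)>0$ and $\ell(y_k)-\ell(x_k)=P\tau(1+u)$. The scalar slope is therefore $\phi(u)/u$, and $E=-(\phi(u)/u)\,\ell(x_k)=P\phi(u)$. □

## 3. CONVERGENCE STUDY

We write $\Delta_k=\|x_k-x^*\|$. Our main result follows.

**Theorem 1.** *Assume (A1)–(A3), and suppose that $\kappa=M\omega_0<\kappa^*(\beta)$. For every $c\in\,]\rho(\kappa,\beta),1[$ there is $\delta>0$ with the following property. For all $x_0,x_1\in B_\delta(x^*)$, method (2) generates a sequence in $B_\delta(x^*)$ such that*
$$\max\{\Delta_{k+1},c\Delta_k\}\le c\,\max\{\Delta_k,c\Delta_{k-1}\}\quad(k\ge1),\qquad\limsup_{k\to\infty}\Delta_k^{1/k}\le\rho(\kappa,\beta).\tag{7}$$
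*At each step one may take any solution provided by (A3).*

The proof rests on a family of bounds for $E$.

**Proposition 1.** *Assume (A1) and (A2). Let $x,y\in V_\varepsilon$ and $\mu=\max\{\|x-x^*\|,\|y-x^*\|\}$. For every $\lambda>0$,*
$$\|E(x,y)\|\le\omega_0\,\frac{\|(y-x^*)-\lambda^2(x-x^*)\|}{(1+\lambda)^2}+5\varepsilon\mu.\tag{8}$$

*Proof.* We may suppose that $x^*=0$ and $F(0)=0$. With $J$ as in (A2), put
$$g(t)=F(z_t),\qquad r(t)=g(t)-J(t)z_t,\qquad H=[y,x;F]-\int_0^1J(t)\,dt.$$
Then $\|r(t)\|\le\varepsilon\mu$, $\|H\|\le\varepsilon$, and $g'=J(t)(y-x)$ almost everywhere. Consequently
$$J(t)x=g-r-tg',\qquad J(t)y=g-r+(1-t)g'.\tag{9}$$
Since $\int_0^1g=g(0)+\int_0^1(1-t)g'$, the first of these identities gives
$$E(x,y)=\int_0^1(2t-1)g'\,dt+\int_0^1r\,dt-Hx.\tag{10}$$

Let $h=y-\lambda^2x$, $n(t)=1-t+\lambda^2t$ and $v(t)=t(1-t)/n(t)$. By (9),
$$J(t)h=ng'-n'(g-r).$$
We multiply by $v'$ and integrate. As $v(0)=v(1)=0$, we have $\int_0^1v'g=-\int_0^1vg'$. Also $n'=\lambda^2-1$ and $(nv)'=1-2t$. Hence
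$$\int_0^1v'J(t)h\,dt=\int_0^1(1-2t)g'\,dt+(\lambda^2-1)\int_0^1v'r\,dt.$$
Together with (10), this yields
$$E(x,y)=-\int_0^1v'J(t)h\,dt+\int_0^1\big(1+(\lambda^2-1)v'\big)r\,dt-Hx.\tag{11}$$

The function $1/v=1/t+\lambda^2/(1-t)$ is strictly convex on $]0,1[$, with minimum $(1+\lambda)^2$. So $v$ increases from $0$ to $(1+\lambda)^{-2}$ and then decreases to $0$. The first integral in (11) is thus $(1+\lambda)^{-2}$ times the difference of two probability averages of $J(t)h$. By (A1), its norm is at most
$$(\omega_0+\varepsilon)\frac{\|h\|}{(1+\lambda)^2}\le\omega_0\frac{\|h\|}{(1+\lambda)^2}+\varepsilon\mu.$$
Moreover $|\lambda^2-1|\int_0^1|v'|=2|\lambda-1|/(1+\lambda)\le2$. The last two terms of (11) therefore contribute at most $4\varepsilon\mu$. □

*Proof of Theorem 1.* Let $u=\min\{\rho,u_*\}$ and $\lambda=\tau/u-\beta$. Then $\lambda>0$ and $\lambda\ge\sqrt\beta$, with equality if $u=u_*$. Observe that
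$$(y_k-x^*)-\lambda^2(x_k-x^*)=\tau(x_{k-1}-x^*)-(\lambda^2-\beta)(x_k-x^*).$$
If $x_{k-1}$ and $x_k$ are close enough to $x^*$, then (8) gives $\|E(x_k,y_k)\|\le b$, and (A3) provides $x_{k+1}$. Moreover, for every $\eta>0$ there is $\delta>0$ such that $\Delta_{k-1},\Delta_k\le\delta$ implies
$$\Delta_{k+1}\le a_1\Delta_k+a_2\Delta_{k-1}+\eta\max\{\Delta_k,\Delta_{k-1}\},\tag{12}$$
where
$$a_1=\frac{\kappa(\lambda^2-\beta)}{(1+\lambda)^2},\qquad a_2=\frac{\kappa\tau}{(1+\lambda)^2}.$$
Either $u=\rho$ or $\lambda^2=\beta$, and $\tau-\beta u=\lambda u$. By (5),
$$a_1\rho+a_2=\kappa\,\frac{\tau+(\lambda^2-\beta)u}{(1+\lambda)^2}=\frac{\kappa u\lambda}{1+\lambda}=\kappa\phi(u)=\rho^2.$$

Thus $\rho$ is the positive root of $t^2=a_1t+a_2$, and we can choose $\eta>0$ with $a_1c+a_2+\eta\le c^2$. Put $N_k=\max\{\Delta_k,c\Delta_{k-1}\}$. Then (12) gives
$$\Delta_{k+1}\le(a_1c+a_2+\eta)N_k/c\le cN_k,$$
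so $N_{k+1}\le cN_k$. Since $N_1\le\delta$, induction shows that the sequence stays in $B_\delta(x^*)$ and tends to $x^*$. For any $c'\in\,]\rho,1[$, the same argument applies to a tail of the sequence with $c'$ in place of $c$. This completes the proof of (7). □

Solving (3) for $\beta$ shows that no smallness of $\kappa$ is needed.

**Corollary 1.** *Under (A1)–(A3), the conclusions of Theorem 1 hold for every $\beta$ if $\kappa<2$. They hold for $\beta>\frac{\kappa-2}{2\kappa-2}$ if $2\le\kappa\le3$, and for $\beta>\big(\frac{\kappa-1}{\kappa+1}\big)^2$ if $\kappa\ge3$.*

In particular, take an equation of class (a) such that all matrices in $\partial F(x^*)$ are nonsingular. These are the hypotheses for the semismooth Newton method in [13]. Assumption (A3) holds near $x^*$ with any $M>\max_{J\in\partial F(x^*)}\|J^{-1}\|$. So (2) converges locally for every fixed $\beta$ close enough to $1$.

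We now show that neither the ratio nor the threshold can be improved. In the examples, coordinate indices are taken modulo $3$, and $e_i$ denotes a unit coordinate vector.

**Theorem 2.** *Let $\beta\in[0,1[$ and $\kappa>0$. Let $X=(\mathbb R^3,\|\cdot\|_1)$ and $Y=(\mathbb R^3,\|\cdot\|_\infty)$. There is an inclusion (1), with $F$ piecewise linear and $x^*=0$, that has the following properties.*

*(i) Assumptions (A1)–(A3) hold with $M=1$ and $\omega_0=\kappa$.*

*(ii) The map $F+G$ and all the linearizations (4) have single–valued, globally Lipschitz inverses. In particular, the iterates of (2) are unique.*

*(iii) For every $\delta>0$, the sequence $x_k=\delta\rho(\kappa,\beta)^ke_k$ satisfies (2).*

*Hence local convergence fails for this inclusion if $\kappa\ge\kappa^*(\beta)$.*

*Proof.* Let $u=\min\{\rho,u_*\}$ and $\sigma=u/\rho\in\,]0,1]$. Define
$$F_i(\xi)=-\kappa\max\{\xi_{i+1},\sigma\xi_{i-1}\},\qquad T_i(w)=\big(w_i-\max\{0,w_{i-1},w_{i+1}\}\big)_+,\qquad G=T^{-1}.$$
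The function $F$ is in class (b), since $\max\{s,t\}=t+(s-t)_+$. Every element of $\mathcal D$ and every divided difference has the form $-B$, where $B$ has zero diagonal and entries in $[0,\kappa]$. The norm of $\mathcal L(X,Y)$ is the largest modulus of an entry. So (A1) and (A2) hold with $\omega_0=\kappa$.

For such a matrix $B$, the inclusion $w\in-B\xi+G(\xi)$ means that $\xi=T(w+B\xi)$. The range of $T$ is the union of the three nonnegative half–axes. A point $te_i$ with $t>0$ is a solution exactly when
$$t=w_i-\max\Big\{0,\ \max_{j\ne i}(w_j+tB_{ji})\Big\},$$
that is, when
$$t=t_i(w):=\min\Big\{w_i,\ \min_{j\ne i}\frac{w_i-w_j}{1+B_{ji}}\Big\}.\tag{13}$$
Now $t_i(w)>0$ if and only if $T_i(w)>0$, and this happens for at most one $i$. The point $0$ is a solution exactly when it happens for none.

The unique solution is therefore $\sum_it_i(w)_+e_i$. It is a continuous piecewise linear function of $w$, and its norm is at most $\|w\|_\infty$. This proves (i), and (ii) for the linearizations. On the three half–axes, $F$ itself agrees with a matrix $-B$ of the same kind. So (ii) also holds for $F+G$.

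Let $x_j=\delta\rho^je_j$. On the open segment from $x_k$ to $y_k$ we have $\xi_{k-1}>0$, $\xi_k>0$ and $\xi_{k+1}=0$. Near each point of this segment,
$$F_k=-\kappa\sigma\xi_{k-1},\qquad F_{k-1}=-\kappa\xi_k,\qquad F_{k+1}=-\kappa\max\{\xi_{k-1},\sigma\xi_k\}.$$
No component involves $\xi_{k+1}$, so $[y_k,x_k;F]e_{k+1}=0$. The components $F_k$ and $F_{k-1}$ are linear there and contribute nothing to $E$. To $F_{k+1}$ we apply Lemma 1, with $\ell(\xi)=\xi_{k-1}-\sigma\xi_k$ and $P=\delta\rho^{k-1}$. By (5),
$$-E(x_k,y_k)=\kappa\delta\rho^{k-1}\phi(u)\,e_{k+1}=x_{k+1}.$$
Since $T(x_{k+1})=x_{k+1}$, the point $x_{k+1}$ solves (4) with $w=-E(x_k,y_k)$. This proves (iii). □

The preceding example changes with $\beta$. The square root also occurs for one fixed equation.

**Theorem 3.** *Let $G=\{0\}$. For $(p,q)\in\mathbb R^3\times\mathbb R^3$, let $F(p,q)$ have the components*
$$p_i-\tfrac12\max\{p_{i+1},\tfrac12q_{i-1}\},\qquad q_i-\tfrac12\max\{p_{i+1},q_{i-1}\}\qquad(i=1,2,3),$$
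*with the divided differences of class (b). Let $\mathcal R(\beta)$ be the supremum of $\limsup_k\|x_k\|^{1/k}$ over all sequences (2) that converge to the solution $0$. Then*
$$\frac18\le\liminf_{\beta\to1}\frac{\mathcal R(\beta)^2}{1-\beta}\le\limsup_{\beta\to1}\frac{\mathcal R(\beta)^2}{1-\beta}\le\frac12.$$

*Proof.* In the maximum norm, all elements of $\mathcal D$ and all divided differences have the form $I-B$ with $\|B\|\le\frac12$. So the iterates are unique, and (A1)–(A3) hold with $M=2$ and $\omega_0=1$. Theorem 1 and (6) give the upper bound.

For the lower bound, let $0<\beta<1$. By the intermediate value theorem, there is $u\in\,]0,\tau/\beta[$ such that
$$\tfrac12\phi(u/2)=r^2,\qquad\text{where }r:=\frac{\phi(u)}{2u}.$$
Indeed, the difference of the two sides tends to $-\frac14$ as $u\to0$, and it is positive at $u=\tau/\beta$.

Put $\sigma=u/r$ and $x_k=r^k(e_k,\sigma e_k)$. As in the proof of Theorem 2, on the segment from $x_k$ to $y_k$ only the two maxima with $i=k+1$ switch. No active branch involves $p_{k+1}$ or $q_{k+1}$. Hence $[y_k,x_k;F]x_{k+1}=x_{k+1}$, and Lemma 1 gives
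$$-E(x_k,y_k)=\tfrac12r^{k-1}\big(\phi(u/2)e_{k+1},\ \phi(u)e_{k+1}\big)=x_{k+1}.$$
Thus $(x_k)$ satisfies (2).

Write $u=s\tau/\beta$ with $0<s<1$. Then
$$r=\frac{1-s}{2(1+u)},\qquad r^2=\frac{u\,(1-s/2)}{4(1+u/2)}.$$
As $\beta\to1$ we have $u\to0$. The second formula gives $r\to0$, and the first then gives $s\to1$. It follows that $r^2/\tau\to\frac18$. □

**Application 1.** Let $C$ be a closed convex subset of a Hilbert space, and consider the variational inequality
$$x^*\in C,\qquad\langle\nabla f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.$$
This is (1) with $F=\nabla f$ and $G$ the normal cone map of $C$. Suppose that the generalized Hessians of $f$ lie between $mI$ and $LI$, and put $K=L/m$. The general constants $M\approx1/m$ and $\omega_0=L-m$ lead, in Corollary 1, to values of $1-\beta$ of order $1/K$. Symmetry of the Hessians allows much larger values.

**Theorem 4.** *(i) Let $X=Y$ be a Hilbert space and let $G$ be maximal monotone. Assume (A1) and (A2). Suppose that every $J\in\mathcal D(z)$, $z\in V$, is self–adjoint with $mI\le J\le LI$, where $0<m<L$. If*
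$$\theta:=(1-\beta)\sqrt{(K-1)/12}<\tfrac12,$$
*then the iterates near $x^*$ are unique, and the conclusions of Theorem 1 hold with $\rho=\frac12\big(\theta+\sqrt{\theta^2+4\theta}\big)$.*

*(ii) There is an absolute constant $C_0$ with the following property. For every $\beta\in[\frac34,1[$, there is a strongly convex $f:\mathbb R^3\to\mathbb R$, minimized at $0$, such that $F=\nabla f$ is in class (a) and $K\le C_0(1-\beta)^{-2}$. For this $F$ and $G=\{0\}$, method (2) has cycles of period three arbitrarily close to $0$.*

*Proof.* (i) Let $\varepsilon<m$ and $x_{k-1},x_k\in V_\varepsilon$. The operator $A=[y_k,x_k;F]$ is strongly monotone, so $x_{k+1}$ exists and is unique. Put
$$p=x_{k+1}-x^*,\qquad h=y_k-x_k,\qquad W(t)=J(t)-mI,\qquad\nu^2=\int_0^1\langle W(t)p,p\rangle\,dt.$$
The monotonicity of $G$ gives $\langle Ap,p\rangle\le-\langle E(x_k,y_k),p\rangle$.

By (10), $E(x_k,y_k)$ differs from $\int_0^1(2t-1)W(t)h\,dt$ by at most $2\varepsilon\mu$, where $\mu=\max\{\Delta_k,\Delta_{k-1}\}$. We apply the Cauchy–Schwarz inequality, first for the form $W(t)$ and then in $t$, using $\int_0^1(2t-1)^2dt=\frac13$. This gives
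$$(m-\varepsilon)\|p\|^2+\nu^2\le\sqrt{\tfrac{L-m}3}\,\|h\|\,\nu+2\varepsilon\mu\|p\|\le\nu^2+\tfrac{L-m}{12}\|h\|^2+2\varepsilon\mu\|p\|.$$
Therefore
$$\|p\|\le\sqrt{\frac{L-m}{12(m-\varepsilon)}}\,\|h\|+\frac{2\varepsilon\mu}{m-\varepsilon}.$$
Since $\|h\|\le\tau(\Delta_k+\Delta_{k-1})$, we obtain (12) with $a_1=a_2=\theta$. The proof of Theorem 1 now applies.

(ii) Let $s=\tau/(1+\beta)$ and
$$\ell_i(\xi)=\xi_{i-1}-s\xi_i-\tfrac s3\xi_{i+1},\qquad Q_i(\xi)=\tfrac12\big(\xi_{i-1}^2+16\xi_i^2+\ell_i(\xi)^2+(\ell_i(\xi)_+)^2\big).$$
We join the $Q_i$ by a regularized maximum, which is a standard device. For $a\in\mathbb R^3$ with $\max_ia_i>0$, define $S(a)>0$ by
$$\sum_i\big(2a_i/S(a)-1\big)_+^3=1.$$
The function $S$ is the gauge of a convex set. It is nondecreasing in each variable, and it is $C^2$ by the implicit function theorem. We have $S(a)\ge\max_ia_i$, and $S(a)=a_i$ whenever $a_j\le a_i/2$ for both $j\ne i$. For $a\ge0$, Euler's identity gives $\sum_i\partial_iS(a)\ge1$.

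Put $f=S(Q_1,Q_2,Q_3)$ and $f(0)=0$. Off the planes $\ell_i=0$,
$$\nabla^2f=\sum_i\partial_iS\,\nabla^2Q_i+\sum_{i,j}\partial_{ij}S\,\nabla Q_i\nabla Q_j^{\mathsf T}.$$
By homogeneity, on $\mathbb R^3_+\setminus\{0\}$ the derivatives $\partial_iS$ are bounded and $\partial_{ij}S=O(1/\max_la_l)$. Also $\max_iQ_i(\xi)\ge\frac83\|\xi\|^2$, $\nabla Q_i=O(\|\xi\|)$ and $\nabla^2Q_i=O(1)$, uniformly in $\beta$. So $\nabla^2f\le LI$ with an absolute constant $L$.

The second sum is positive semidefinite. From $\frac s3h_{i+1}=h_{i-1}-sh_i-\ell_i(h)$ we get
$$\tfrac{s^2}9\|h\|^2\le4\big(h_{i-1}^2+h_i^2+\ell_i(h)^2\big)\le4\langle\nabla^2Q_i\,h,h\rangle.$$
Hence $\nabla^2f\ge\frac{s^2}{36}I\ge\frac{\tau^2}{144}I$. The gradient of $f$ is positively homogeneous and Lipschitz, so it is in class (a), and $K\le144L\tau^{-2}$.

Let $x_{k-1}=e_{k-1}$ and $x_k=e_k$. The segment from $x_k$ to $y_k$ consists of the points $(1-t)e_k+te_{k-1}$ with $0\le t\le\tau\le\frac14$. On it, $2Q_k\ge9$ and $2Q_{k\pm1}\le3$. So $f=Q_k$ near the segment.

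We identify $\ell_k$ with its gradient. Since $\ell_k(x_k)=-s$ and $\ell_k(y_k)=s$,
$$F(x_k)=16e_k-s\ell_k,\qquad[y_k,x_k;F]=e_{k-1}e_{k-1}^{\mathsf T}+16e_ke_k^{\mathsf T}+\tfrac32\ell_k\ell_k^{\mathsf T}.$$
It follows that
$$[y_k,x_k;F](e_{k+1}-e_k)=-16e_k+s\ell_k=-F(x_k).$$
Thus $x_{k+1}=e_{k+1}$. By homogeneity, $x_k=\delta e_k$ is a cycle for every $\delta>0$. □

**Remark 1.** Let us compare Theorem 1 with [2], [11]. Suppose that $\Lambda=(F(x^*)+G)^{-1}$ is pseudo–Lipschitz around $(0,x^*)$ with modulus $M_0$, as in inequality (11) of [2]. Suppose also that $\|[y,x;F]\|\le d$ and $M_0d<1$.

Fix $M>M_0/(1-M_0d)$ and a small $w\ne0$. On $B_{M\|w\|}(x^*)$, the map $p\mapsto\Lambda(w-[y,x;F](p-x^*))$ is a set–valued contraction with constant $M_0d$. The distance from $x^*$ to its image is less than $(1-M_0d)M\|w\|$. The fixed point lemma of Dontchev and Hager [6], recalled as Lemma 1 in [2], then gives (A3).

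So $\kappa$ can be taken arbitrarily close to $M_0\omega_0/(1-M_0d)$. This has the form of the ratio of [11]; the argument needs $d$ here, and not the center constant $d_0$. Since $\phi(u)<u$, equation (5) gives $\rho<\kappa$ for every $\beta$. In addition, $\rho\to0$ as $\beta\to1$.

The averaging in (A2) acts like the smoothing of the Jacobian in [4], and $v$ with $\lambda=1$ is the classical kernel of the trapezoidal rule. The exact constants come from optimizing $\lambda$.

**Remark 2.** The sharpness in Theorem 2 refers to the center modulus $M$ of (A3). It persists asymptotically if $M$ is required to be a Lipschitz modulus.

To see this, give $Y$ the norm $\max\{0,w_1,w_2,w_3\}-\min\{0,w_1,w_2,w_3\}$. By (13), the inverses of the linearizations then have Lipschitz modulus at most $1$, while $\omega_0\le(1+\sigma)\kappa$. In the first case of (6), $\sigma^2=(1-\beta)/(\beta\kappa)$. As $\beta\to1$, this tends to $0$ both for fixed $\kappa$ and for $\kappa=\kappa^*(\beta)$. Hence the asymptotic values $\frac12\sqrt{\kappa(1-\beta)}$ for the ratio and $4/(1-\beta)$ for the threshold remain optimal.

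We have not determined the exact ratio at fixed $\beta$ in this smaller class or in the class $G=\{0\}$, nor the best constant in Theorem 4.
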